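\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mue}{{\mu_\epsilon}}
\newcommand{\lae}{\lambda_\epsilon}
\newcommand{\rhe}{\rho_\epsilon}
\newcommand{\mut}{\mu_\tau}
\newcommand{\lat}{\lambda_\tau}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rmin}{\underline{\rho}}
\newcommand{\rmax}{\bar{\rho}}
\newcommand{\dmin}{\underline{d}}
\newcommand{\dmax}{\bar{d}}

\begin{document}

\title{A short proof of dynamic pseudo-conservation in a partially fluid, partially lossy queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server is shared by \emph{eager} jobs, which are lost unless served at once, and \emph{tolerant} jobs, which queue. Chaudhary, Kavitha and Nair showed that, as eager jobs become short and frequent, the steady state performance of both classes comes to depend on a dynamic scheduler only through the standalone blocking probabilities of its sub-policies. We give a short proof of this \emph{dynamic pseudo-conservation law}, by observing the system whenever an auxiliary infinite server queue empties. As in the original, arrivals are Poisson, tolerant sizes are exponential, eager sizes have finite variance, eager jobs receive a minimum speed, and the sub-policies share a stability margin. The original proofs also need either that eager jobs are flushed at every tolerant transition or that their sizes are exponential. We need neither, and we obtain an error of order $1/\mue$, where $\mue$ is the eager service rate. When the attainable standalone blocking probabilities form a closed interval, we also give a short proof that threshold policies are Pareto-complete in the limit.
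\end{abstract}

\section{Introduction}

This paper concerns the two-class queue of Chaudhary, Kavitha and Nair~\cite{CKN}. An \emph{eager} customer either enters service on arrival or is lost, while \emph{tolerant} customers wait and use whatever capacity remains. The scheduler is dynamic: when $j$ tolerant customers are present, the eager class is admitted and served according to a rule called sub-policy~$j$. Each class therefore influences the other.

In the short-frequent-jobs (SFJ) limit, the eager service rate $\mue$ tends to infinity at a fixed eager load. The main result of \cite{CKN}, Theorems~1--4 there, is a dynamic pseudo-conservation law for this limit. Under the assumptions recalled in Section~\ref{sec:model}, the stationary tolerant occupancy converges, in distribution and in mean, to that of an explicit birth-death process. The eager blocking probability converges to the corresponding mixture of the standalone blocking probabilities of the sub-policies.

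The proof in \cite{CKN} observes the system at tolerant arrivals and departures. These instants cut through eager busy periods, and much of the work goes into dealing with this. To obtain a one-dimensional Markov chain, all eager jobs are first assumed to be flushed at each such instant. The blocking probability then needs a separate study of complete and interrupted busy cycles. Finally, flushing is removed, for exponential eager sizes, by means of two bounding systems. Altogether the argument uses nine lemmas and two auxiliary theorems.

We observe the system at other instants. Feed a copy of every eager arrival to an infinite server queue that works at the minimum speed guaranteed to eager jobs. When this queue is empty, the real system holds no eager job, \emph{whatever the scheduler has done}. Its cycles are thus common to all sub-policies and are never interrupted. Within a cycle, the real system coincides with a static one until the Poisson clock that drives the tolerant class first ticks, and the part of the cycle after that tick accounts for a fraction $O(1/\mue)$ of time. This one estimate gives stability, approximate birth-death balance equations, and the blocking probability.

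Uniformity over sub-policies needs no argument, since the estimate does not involve them. Nor does it involve the fate of eager jobs at a switch, so the cases with and without flushing are proved together, for all eager size distributions of finite variance. No result of \cite{CKN} is used. We also reprove the Pareto-completeness theorem of \cite{CKN}, by comparing two distributions that cross once.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the law and the steps of its proof, Section~\ref{sec:pareto} treats the Pareto frontier, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs in full.

\subsection*{Related Literature}

The closest work is \cite{CKN}, and we know of no other proof of its dynamic law. It builds on the static law of Kavitha, Nair and Sinha~\cite{KNS}, in which the eager scheduler ignores the tolerant queue. Our infinite server queue already appears in \cite[Lemma~3]{CKN}, where it bounds the moments of eager busy cycles. The change made here is to let its cycles define the embedded chain of the \emph{tolerant} queue.

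The other ingredients are classical. The empty instants of a dominating queue are a familiar source of regeneration, in the spirit of Borovkov's renovating events~\cite{Borovkov}. Freezing a slow variable over short intervals is the averaging device of Khasminskii~\cite{Khas}. The transform identity behind Lemma~\ref{lem:cycle} is the standard one for the $M/G/\infty$ busy cycle (see Tak\'acs~\cite{Takacs}), and we derive it again. For the Pareto frontier, we combine a reduction made in \cite{CKN} with the cut criterion of Karlin and Novikoff~\cite{KN}.

Similar models describe links shared by streaming and elastic traffic~\cite{NBM,DPR}. General methods for modulated queues include singular perturbation of countable Markov chains~\cite{AAN} and Poisson equations for the modulating chain~\cite{APZ,HG}. These three papers work with finite or countable Markov descriptions. Here the eager sizes are general, so the pair of occupancies need not be Markov.

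\section{System Description}
\label{sec:model}

The server has unit speed. Eager ($\epsilon$) and tolerant ($\tau$) jobs arrive in Poisson streams of positive rates $\lae$ and $\lat$. Tolerant sizes are exponential with mean $1/\mut$. Eager sizes are distributed as $B/\mue$, where $E[B]=1$ and $E[B^2]<\infty$. The two streams and all sizes are independent. We write $X(t)$ and $Y(t)$ for the tolerant and eager occupancies.

\subsection{Dynamic schedulers}

Sub-policy $j$ is in force while $X(t)=j$. The labels below follow \cite{CKN}.

\medskip\noindent{\bf $\epsilon$-schedulers:}
\begin{itemize}
\item[{\bf A}.1$'$] When $X$ changes, some, all or none of the eager jobs are dropped, by a rule that depends on the eager occupancy and on the old and new values of $X$. The others continue under the new sub-policy.
\item[{\bf A}.2] A sub-policy looks only at the number $y$ of eager jobs. Sub-policy $j$ blocks an arrival with probability $b(j,y)$, independently of its size. It assigns speeds to the jobs present and leaves capacity $r(j,y)\in[0,1]$ unused, with $r(j,0)=1$.
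\item[{\bf A}.3] An admitted eager job is served at speed at least $c_{\min}>0$ for as long as it stays. In particular $Y\le 1/c_{\min}$.
\end{itemize}
Assumption {\bf A}.1 of \cite{CKN} is the case of {\bf A}.1$'$ in which all jobs are dropped. The switching rule of \cite[Theorem~4]{CKN}, under which the new sub-policy takes over the jobs present, is also a case of {\bf A}.1$'$. Their redundant Assumption {\bf A}.4 is not needed.

\medskip\noindent{\bf $\tau$-schedulers:} Tolerant service uses all the remaining capacity ({\bf B}.1), is serial ({\bf B}.2), and does not look at sizes ({\bf B}.3). Since the sizes are exponential, tolerant departures occur with intensity $\mut\, r(X,Y)\ind{X\ge1}$.

\subsection{$\tau$-static schedulers and the SFJ scaling}

Under the SFJ scaling, $\mue\to\infty$ while $\rhe:=\lae/\mue$, the law of $B$ and the tolerant parameters stay fixed. The \emph{$\tau$-static system $j$} is the eager system run under sub-policy $j$ forever. Its long run fraction of blocked arrivals is the standalone blocking probability $P_{B_j}$. This does not depend on $\mue$, which only rescales time in that system. Put
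\[
\nu_j:=1-\rhe(1-P_{B_j}),\qquad \rho_j:=\frac{\lat}{\mut\nu_j}.
\]
Lemma~\ref{lem:freeze} will identify $\nu_j$ as the average unused capacity, so that $\nu_j\in[0,1]$. The last assumption is a common stability margin.
\begin{itemize}
\item[{\bf B}.4] For some $\delta\in(0,1)$, we have $\lat<(1-\delta)\mut\nu_j$ for every $j$.
\end{itemize}

\section{Performance Characterization under the SFJ limit}
\label{sec:main}

\subsection{The limit queue}

The limit of the tolerant queue is the birth-death process with birth rate $\lat$ and death rate $\mut\nu_j$ in state $j\ge1$. By {\bf B}.4 it has the stationary distribution
\begin{equation}\label{eq:pi}
\pi_j=\frac{h_j}{\sum_{k\ge0}h_k},\qquad h_0=1,\quad h_j=\rho_1\cdots\rho_j .
\end{equation}

\subsection{Main results}

Let $\pi^\mue_j$ be the long run fraction of time during which $X=j$. Let $P_B^\mue$ be the long run fraction of eager jobs that are lost, on arrival or at a switch. The finite constants $\bar\mu$ and $M$ below depend only on $\lat$, $\mut$, $\rhe$, $E[B^2]$, $c_{\min}$ and $\delta$.

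\begin{thm}\label{thm:tau}
{\bf [Stationary $\tau$-occupancy]} Assume {\bf A}.1\/$'$, {\bf A}.2--3 and {\bf B}.1--4. There are $\bar\mu$ and $M$ such that, for $\mue\ge\bar\mu$, the system regenerates at intervals of finite mean, the fractions $\pi_j^\mue$ exist almost surely and form a non-random probability distribution, and
\[
\sum_{j\ge0}(1+j)\,\bigl|\pi_j^\mue-\pi_j\bigr|\le \frac{M}{\mue}.
\]
In particular, $\pi_j^\mue\to\pi_j$ for each $j$, and the stationary mean $\sum_j j\pi_j^\mue$ tends to $\sum_j j\pi_j$.
\end{thm}

\begin{thm}\label{thm:eager}
{\bf [Eager blocking probability]} Under the same assumptions, there are $\bar\mu$ and $M$ such that, for $\mue\ge\bar\mu$, the limit $P_B^\mue$ exists almost surely, is non-random, and satisfies
\[
\Bigl|P_B^\mue-\sum_{j\ge0}P_{B_j}\pi_j\Bigr|\le\frac{M}{\mue}.
\]
\end{thm}

\noindent{\bf Dynamic pseudo-conservation:} The scheduler enters these limits only through the sequence $\{P_{B_j}\}$. The two theorems contain Theorems~1--4 of \cite{CKN}.\footnote{The sum in the statement of \cite[Theorem~3]{CKN} is printed as starting from $j=1$. It should start from $j=0$, as it does in the proof there.}

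\subsection{Analysing both classes over common cycles}
\label{sec:steps}

{\bf The clock.} We generate the tolerant transitions from a Poisson clock of rate $\Lambda:=\lat+\mut$, independent of the eager input. At a tick that finds the occupancies $(j,y)$, the value of $X$ increases by one with probability $\lat/\Lambda$ and decreases by one with probability $\mut r(j,y)\ind{j\ge1}/\Lambda$. Otherwise nothing happens. Let $N(t)$ count the ticks in $(0,t]$.

\medskip\noindent{\bf The cycles.} Let $Z$ be the $M/G/\infty$ queue in which every eager arrival, admitted or not, stays for its size divided by $c_{\min}$. By {\bf A}.3, every eager job in the real system is also present in $Z$. We start with no eager jobs,\footnote{Initial eager jobs can be placed in $Z$ as well. This only delays the first cycle by an almost surely finite time.} and cut time into \emph{cycles} at the instants when $Z$ becomes empty. The cycle lengths are i.i.d., and depend on neither the scheduler nor the clock. Let $C$ be the first of them.

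\begin{lemma}\label{lem:cycle}
{\bf [Cycles are short]} We have $E[C]<\infty$ and
\[
\eta:=\frac{\Lambda E[C^2]}{2E[C]}\le\frac{\Lambda}{\mue}\left(\frac1{\rhe}+\frac{\rhe\, e^{\rhe/c_{\min}}E[B^2]}{2c_{\min}^2}\right).
\]
\end{lemma}

Write $E_j$ for expectation given $X(0)=j$, and define the cycle average of a process $H$ by
\[
\av{H}_j:=\frac{1}{E[C]}\,E_j\!\left[\int_0^C H(t)\,dt\right].
\]
Let $Y_j(t)$ be the occupancy of the $\tau$-static system $j$, started empty and driven by the same eager arrivals, sizes and randomization as the real system. It too is empty whenever $Z$ is. The next lemma is the estimate on which everything rests.

\begin{lemma}\label{lem:freeze}
{\bf [Freezing the $\tau$-occupancy]} For every $j\ge0$, we have $\av{b(j,Y_j)}_j=P_{B_j}$ and $\av{r(j,Y_j)}_j=\nu_j$. Moreover,
\[
\bigl|\av{f(X,Y)}_j-\av{f(j,Y_j)}_j\bigr|\le
\begin{cases}
\eta & \text{if } 0\le f\le 1,\\
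(3+2j)\eta & \text{if } |f(i,y)|\le 1+i \text{ for all } i,y.
\end{cases}
\]
\end{lemma}

Let $\xi_n$ be the value of $X$ at the end of the $n$th cycle, with $\xi_0=X(0)$. The cycle ends are stopping times of the Poisson inputs at which no eager job is present, so $\{\xi_n\}$ is a Markov chain. The first bound of Lemma~\ref{lem:freeze} gives it a negative drift.

\begin{lemma}\label{lem:stable}
{\bf [Stability]} If $\eta\le\delta\lat/(2\mut)$, then $\{\xi_n\}$ is irreducible and positive recurrent, and its stationary distribution $\{p_j\}$ satisfies $\sum_j jp_j\le 2\Lambda/(\delta\lat)$.
\end{lemma}

The second bound shows that $\pi^\mue$ nearly satisfies the equations $\pi_j=\rho_j\pi_{j-1}$, and solving this recursion gives Theorem~\ref{thm:tau}. Theorem~\ref{thm:eager} follows from the first bound with $f=b$. Lemmas~\ref{lem:cycle} and~\ref{lem:freeze} are proved in Appendix~\ref{app:coupling}, Lemma~\ref{lem:stable} and Theorem~\ref{thm:tau} in Appendix~\ref{app:tolerant}, and Theorem~\ref{thm:eager} in Appendix~\ref{app:eager}.

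\section{Limit Pareto frontier}
\label{sec:pareto}

As in \cite{CKN}, suppose that the attainable standalone blocking probabilities form an interval $[\dmin,\dmax]$, where $\dmin<\dmax$ and $\lat<\mut(1-\rhe(1-\dmin))$. Put
\[
\rho(d):=\frac{\lat}{\mut(1-\rhe(1-d))},\qquad \rmax:=\rho(\dmin)<1,\qquad \rmin:=\rho(\dmax).
\]
In the limit, a policy is a sequence $\phi=(d_0,d_1,\dots)$ in this interval. With $\pi^\phi$ given by \eqref{eq:pi} for $\rho_j=\rho(d_j)$, its performance vector consists of
\[
P_{B,\phi}=\sum_{j\ge0} d_j\pi^\phi_j\quad\text{and}\quad E_\phi[X]=\sum_{j\ge0} j\pi_j^\phi .
\]
Such a vector is on the Pareto frontier if no policy lowers one coordinate without raising the other. For $1\le L\le\infty$ and $d\in[\dmin,\dmax]$, the \emph{threshold policy} $(L,d)$ uses $\dmin$ at $j<L$, $d$ at $j=L$, and $\dmax$ at $j>L$. We identify pairs that give the same sequence, such as $(L,\dmin)$ and $(L+1,\dmax)$. The following result, Theorem~6 and Corollary~1 of \cite{CKN}, is proved in Appendix~\ref{app:pareto}.

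\begin{thm}\label{thm:pareto}
{\bf [Pareto-complete family]} In this setting, the Pareto frontier is exactly the set of performance vectors of threshold policies. If $\rmin/(1-\rmin)\le m\le\rmax/(1-\rmax)$, exactly one threshold policy has mean $m$, and it minimizes $P_{B,\phi}$ subject to $E_\phi[X]\le m$. For larger $m$ the policy $L=\infty$ is optimal, and for smaller $m$ no policy is feasible.
\end{thm}

For $\rmin/(1-\rmin)<m<\rmax/(1-\rmax)$, the parameters are found as follows. Take the least $L\ge1$ with $E_{(L,\dmin)}[X]\ge m$. The condition $E_{(L,d)}[X]=m$ is then a linear equation for $\rho(d)$:\footnote{The supremum denoted by $L^*$ in \cite[Theorem~6]{CKN} equals our $L-1$. The intermediate value is used at occupancy $L^*+1$, as in the final computation of the proof there.}
\[
\sum_{j=0}^{L-1}(j-m)\rmax^{\,j}+\rho(d)\,\rmax^{\,L-1}\sum_{k\ge0}(L+k-m)\rmin^k=0 .
\]

\section{Concluding remarks}
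\label{sec:conclusion}

Once time is cut into cycles that no scheduler can affect, the dynamic pseudo-conservation law comes down to counting clock ticks within a cycle. The error bounds hold simultaneously for all schedulers that satisfy our assumptions with the same $c_{\min}$ and $\delta$. For such a family, the set of achievable performance vectors is therefore within Hausdorff distance $O(1/\mue)$ of its limit. The constants are crude, and are not meant to explain the numerical accuracy that \cite{CKN} reports at small $\mue$.

\appendix

\section{Common cycles and sample path coupling}
\label{app:coupling}

The appendices use three textbook facts.
\begin{itemize}
\item \emph{Compensation} \cite{Bremaud}. Let a Poisson process of rate $\alpha$ carry i.i.d.\ marks. Suppose that a point at $t$ earns a non-negative reward determined by its mark and the history before $t$, with mean $H(t-)$ over the mark. Then the expected reward up to a stopping time $C$ is $\alpha E\int_0^C H(t)\,dt$.
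\item \emph{Renewal reward} \cite[Chapter~VI]{Asmussen}. If a process regenerates at intervals of finite mean, a non-negative reward almost surely accrues at a long run rate equal to its mean per interval divided by the mean length of an interval.
\item \emph{Foster--Lyapunov criterion} \cite[Theorems~11.3.4 and~14.3.7]{MT}. Suppose that an irreducible chain on $\{0,1,\dots\}$ satisfies $E_j[V(\xi_1)]-V(j)\le\beta-\gamma j$ for all $j$, with $V\ge0$ and $\gamma>0$. Then it is positive recurrent, with stationary mean at most $\beta/\gamma$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:cycle}}

Write $a=\lae$, let $S=B/(c_{\min}\mue)$ be a generic sojourn time in $Z$, and put $q_0=e^{-aE[S]}=e^{-\rhe/c_{\min}}$. The variable $Z(t)$ is Poisson with mean $aE[S]-aE[(S-t)^+]$. Since $e^{-x}$ is decreasing and $1$-Lipschitz on $[0,\infty)$,
\[
q_0\le P(Z(t)=0)\le q_0+aE[(S-t)^+].
\]
Let $T$ be an independent exponential time of rate $s>0$, and put $q_s=P(Z(T)=0)$. The density of $T$ is at most $s$, so $q_0\le q_s\le q_0+saE[S^2]/2$.

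The queue is empty at $T$ either because nobody has yet arrived, or because $C\le T$ and the queue restarted at $C$ is empty at $T$. By memorylessness, $q_s=s/(a+s)+P(C\le T)\,q_s$. Hence
\[
F(s):=\int_0^\infty e^{-st}P(C>t)\,dt=\frac{P(C>T)}{s}=\frac1{(a+s)q_s}.
\]
Letting $s\downarrow0$ gives $E[C]=F(0)=1/(aq_0)<\infty$. It follows that
\[
\frac{F(0)-F(s)}{sF(s)}\le\frac1s\left[\Bigl(1+\frac sa\Bigr)\Bigl(1+\frac{saE[S^2]}{2q_0}\Bigr)-1\right].
\]
As $s\downarrow0$ we have $(1-e^{-st})/s\uparrow t$, so the left side tends to $E[C^2]/(2E[C])$ by monotone convergence. The right side tends to $1/a+aE[S^2]/(2q_0)$. Substituting $a=\rhe\mue$ gives the bound. \qed

\subsection{Proof of Lemma~\ref{lem:freeze}}

The $\tau$-static system $j$ regenerates at the cycle ends. By compensation, a cycle contains on average $\lae E[C]$ arrivals, of which this system blocks $\lae E[C]\av{b(j,Y_j)}_j$. Renewal reward gives $P_{B_j}=\av{b(j,Y_j)}_j$. Admission does not depend on size, so the mean work admitted in a cycle is $\rhe E[C](1-P_{B_j})$. All this work is done within the cycle, so its mean also equals $E[C]\av{1-r(j,Y_j)}_j$. Thus $\av{r(j,Y_j)}_j=\nu_j$.

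Now let $X(0)=j$. Then $|X(t)-j|\le N(t)$, and $(X(t),Y(t))=(j,Y_j(t))$ as long as $N(t)=0$. If $0\le f\le1$, it follows that $|f(X,Y)-f(j,Y_j)|\le N$ at all times. If $|f(i,y)|\le1+i$, it follows that
\[
|f(X,Y)-f(j,Y_j)|\le(2+2j+N)\ind{N\ge1}\le(3+2j)N .
\]
Finally, the clock is independent of $C$, so $\av{N}_j=E\bigl[\int_0^C\Lambda t\,dt\bigr]/E[C]=\eta$. \qed

\section{Tolerant Performance}
\label{app:tolerant}

\subsection{Proof of Lemma~\ref{lem:stable}}

With positive probability, a cycle contains exactly one tick and this tick precedes the first eager arrival. Such a tick can move $X$ up or, if $X\ge1$, down. Hence the chain is irreducible.

Let $D=\xi_1-\xi_0$. By {\bf B}.4, $\mut\nu_j-\lat>\delta\mut\nu_j>\delta\lat$. For $j\ge1$, compensation and Lemma~\ref{lem:freeze} give
\[
\frac{E_j[D]}{E[C]}=\lat-\mut\av{r(X,Y)\ind{X\ge1}}_j\le\lat-\mut(\nu_j-\eta)\le-\frac{\delta\lat}2 .
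\]
Also $\eta\le1/2$, because $\lat<\mut$. So for every $j\ge0$,
\[
E_j[D^2]\le E[N(C)^2]=\Lambda E[C]+\Lambda^2E[C^2]=\Lambda E[C](1+2\eta)\le2\Lambda E[C].
\]
Therefore $E_j[\xi_1^2]-j^2=2jE_j[D]+E_j[D^2]\le E[C](2\Lambda-\delta\lat j)$ for all $j\ge0$. Apply the Foster--Lyapunov criterion with $V(j)=j^2$. \qed

\subsection{Proof of Theorem~\ref{thm:tau}}

By Lemma~\ref{lem:cycle}, we can choose $\bar\mu$ so that Lemma~\ref{lem:stable} applies whenever $\mue\ge\bar\mu$.

\medskip\noindent{\bf Time averages.} The whole system regenerates at the cycle ends with $\xi_n=0$. Between two of these, the mean number of cycles that start from $j$ is $p_j/p_0$, and the mean elapsed time is $E[C]/p_0$. By renewal reward, a non-negative reward that totals $W$ over a cycle accrues at the long run rate
\begin{equation}\label{eq:rate}
\sum_{j\ge0}p_j\,\frac{E_j[W]}{E[C]}\qquad\text{almost surely.}
\end{equation}
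Put $\av{H}:=\sum_jp_j\av{H}_j$. Then $\pi^\mue_j=\av{\ind{X=j}}$. These numbers form a probability distribution, with mean $\av{X}\le\sum_jjp_j+\eta<\infty$.\footnote{This is also the limit law of $X(t)$ as $t\to\infty$. Each cycle opens with an exponential idle period, so every cycle end, and hence the regeneration interval, has a density; see \cite[Chapter~VI]{Asmussen}.}

\medskip\noindent{\bf Balance equations.} For $j\ge1$, the jumps of $X$ from $j-1$ to $j$ alternate with those from $j$ to $j-1$, so their long run rates agree. By compensation and \eqref{eq:rate}, this reads $\lat\pi^\mue_{j-1}=\mut\av{r(X,Y)\ind{X=j}}$. Hence the defect $e_j:=\pi^\mue_j-\rho_j\pi^\mue_{j-1}$ satisfies
\[
\nu_je_j=\av{(\nu_j-r(X,Y))\ind{X=j}} .
\]
Take $f(j,y)=(1+j)\operatorname{sgn}(e_j)\,(\nu_j-r(j,y))$ for $j\ge1$, and $f(0,y)=0$. Then $|f(j,y)|\le1+j$ and $\av{f(j,Y_j)}_j=0$ for all $j$. Lemmas~\ref{lem:freeze} and~\ref{lem:stable} give
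\[
\sum_{j\ge1}(1+j)\nu_j|e_j|=\av{f(X,Y)}\le\eta\sum_{j\ge0}(3+2j)p_j\le\Bigl(3+\frac{4\Lambda}{\delta\lat}\Bigr)\eta ,
\]
where $\av{X}<\infty$ justifies the equality. Since $\nu_j>\lat/\mut$, we obtain
\begin{equation}\label{eq:defect}
\sum_{j\ge1}(1+j)|e_j|\le\kappa\eta,\qquad\kappa:=\frac{\mut}{\lat}\Bigl(3+\frac{4\Lambda}{\delta\lat}\Bigr).
\end{equation}

\medskip\noindent{\bf Solving the recursion.} Write $\|x\|=\sum_{j\ge0}(1+j)|x_j|$, and let $z=\pi^\mue-(\pi_0^\mue/\pi_0)\pi$. Then $z_0=0$ and $z_j=\rho_jz_{j-1}+e_j$, so $|z_j|\le\sum_{i=1}^j(1-\delta)^{j-i}|e_i|$. Using $1+i+k\le(1+i)(1+k)$ and \eqref{eq:defect},
\[
\|z\|\le\sum_{i\ge1}(1+i)|e_i|\sum_{k\ge0}(1+k)(1-\delta)^k\le\delta^{-2}\kappa\eta .
\]
Both $\pi^\mue$ and $\pi$ sum to one, so $\pi^\mue-\pi=z-(\sum_jz_j)\pi$. Also $\|\pi\|\le\delta^{-2}$, since $\pi_j\le(1-\delta)^j$. Thus $\|\pi^\mue-\pi\|\le2\delta^{-4}\kappa\eta$, and Lemma~\ref{lem:cycle} completes the proof. \qed

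\section{Eager Performance}
\label{app:eager}

{\bf Proof of Theorem~\ref{thm:eager}:} Take $\bar\mu$ as in Appendix~\ref{app:tolerant}. By compensation and \eqref{eq:rate}, arrivals are blocked at the long run rate $\lae\av{b(X,Y)}$. Drops at switches also have a non-random long run rate, by \eqref{eq:rate}. That rate is at most $\Lambda/c_{\min}$, because a tick removes at most $1/c_{\min}$ eager jobs. So $P_B^\mue$ exists and is within $\Lambda/(c_{\min}\lae)$ of $\av{b(X,Y)}$.

Apply Lemma~\ref{lem:freeze} to $f=b$ and to $f(i,y)=P_{B_i}$, and average over $\{p_j\}$. This shows that $\av{b(X,Y)}$ and $\sum_jP_{B_j}\pi_j^\mue$ are each within $\eta$ of $\sum_jP_{B_j}p_j$. Consequently
\[
\Bigl|P_B^\mue-\sum_{j\ge0}P_{B_j}\pi_j\Bigr|\le\frac{\Lambda}{c_{\min}\rhe\mue}+2\eta+\|\pi^\mue-\pi\| ,
\]
and the result follows from Lemma~\ref{lem:cycle} and Theorem~\ref{thm:tau}. \qed

\section{Proof for the limit Pareto frontier}
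\label{app:pareto}

{\bf Proof of Theorem~\ref{thm:pareto}:} Put $\nu_j=1-\rhe(1-d_j)$. Summing $\mut\nu_j\pi^\phi_j=\lat\pi^\phi_{j-1}$ over $j\ge1$, as in the first step of the proof in \cite{CKN}, gives
\begin{equation}\label{eq:work}
1-\rhe(1-P_{B,\phi})=\nu_0\pi_0^\phi+\lat/\mut .
\end{equation}
So $P_{B,\phi}$ is a strictly increasing function of $\nu_0\pi^\phi_0$. To compare means we use the cut criterion. Let $u\ne v$ be distributions with finite means such that, for some integer $k$, $u_j\ge v_j$ for $j<k$ and $u_j\le v_j$ for $j\ge k$. Then
\begin{equation}\label{eq:cut}
\sum_jj(u_j-v_j)=\sum_j\bigl(j-k+\tfrac12\bigr)(u_j-v_j)<0 .
\end{equation}

\noindent{\bf The threshold policies form a monotone path.} Start from $(1,\dmax)$. Lower $d_1$ continuously to $\dmin$, then $d_2$, and so on, ending at $L=\infty$. Since $h_j\le\rmax^{\,j}$, dominated convergence shows that $\pi_0^\phi$ and $E_\phi[X]$ vary continuously along this path, including at its end. If $\psi$ comes after $\phi$, the ratio $\pi^\psi_j/\pi^\phi_j$ is non-decreasing in $j$ and not constant, so it starts below $1$ and crosses $1$ once. By \eqref{eq:work} and \eqref{eq:cut}, $P_{B,\phi}$ strictly decreases along the path and $E_\phi[X]$ strictly increases. The mean runs from $\rmin/(1-\rmin)$ to $\rmax/(1-\rmax)$, and $\pi_0^\phi$ runs from $1-\rmin$ to $1-\rmax$.

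\medskip\noindent{\bf Every policy is matched or beaten by one on the path.} Any policy $\phi$ has $1-\rmax\le\pi_0^\phi\le1-\rmin$. So some threshold policy $\psi=(L,d)$ has $\pi_0^\psi=\pi_0^\phi$. As $\psi$ uses $\dmin$ at $j=0$, \eqref{eq:work} gives $P_{B,\psi}\le P_{B,\phi}$. Moreover, $\psi$ uses the largest load $\rmax$ below $L$ and the smallest load $\rmin$ above $L$. The ratio $\pi_j^\psi/\pi_j^\phi$ is therefore at least $1$ for $j<L$ and non-increasing for $j\ge L$. Either the two distributions are equal, or \eqref{eq:cut} applies with $u=\pi^\psi$ and $v=\pi^\phi$. In both cases $E_\psi[X]\le E_\phi[X]$.

\medskip
The second step shows that every Pareto vector belongs to a threshold policy. It also shows that a dominated threshold policy would be dominated by another threshold policy, which the first step rules out. Finally, it reduces the constrained problem to the path, where monotonicity makes the last feasible point optimal. \qed

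\end{document}
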